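# On the Shannon Limits of Highly Mobile Full- and Half-Duplex Poisson Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— We bound what any code can achieve in the high-mobility model used to study the stability of full-duplex Aloha. Pairs of single-antenna nodes, with density $\lambda$ and link length $r$, are scattered afresh in every slot, and the path-loss exponent is $\alpha>2$. Each node fixes its peak-limited signal before a slot starts and learns the whole channel state afterwards. Relaying, feedback, cooperation and unlimited delay are allowed. In the limit of many pairs, each traffic direction carries at most $\alpha/2-1$ nats per channel use in an area $\pi r^2$. Both directions together carry at most $\alpha/2-3/5$ with ideal full-duplex radios, and at most $\alpha/2-1$ with half-duplex radios and long slots. Under phase fading the last value is attained as the density grows, which gives the exact dense-limit capacity of the half-duplex network. In that regime the full-duplex gain is at most $1.4$ for $\alpha=4$. The exact two-way full-duplex constant remains open.

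## I. INTRODUCTION

In-band full-duplex (FD) radios can nearly double the rate of an isolated link [1]. How much of this survives in a large network has mostly been studied through stochastic geometry [2]. Munari, Rossetto, Mähönen and Petrova [3], building on [4], considered buffered two-way pairs in a highly mobile Poisson network. They found that the stable throughput per unit area saturates as the density grows, and that the advantage over half-duplex (HD) fades. These conclusions concern Aloha with receivers that treat interference as noise. They leave open whether the saturation is a property of the protocol or of the network.

The same question applies to the literature on transmission capacity [5], where the signalling is fixed in advance. Jacquet [6] showed that the Gaussian rates from all transmitters of a Poisson field to one receiver add up to $\alpha/2$ nats on average. Baccelli, El Gamal and Tse [7] determined the best decoding of Gaussian point-to-point codes. The value $\alpha/2-1$ appears in the low-rate analysis of successive cancellation by Zhang and Haenggi [8]. None of these results limits other codebooks, relaying or feedback. Such techniques matter: when the current channel is known, relaying and cooperation change the scaling of the throughput [9], [10], and even outdated channel knowledge can bring unbounded gains [11].

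This paper proves converses for all codes in the model of [3], assuming that signals are chosen before the topology of a slot is known. To our knowledge, they give the first converse with a sharp constant for this Poisson model that is free of assumptions on the codes. The proof has two parts. First, an arbitrary network code is reduced to a single slot with independent interfering pairs. This combines a telescoping argument in the style of [11] with the pinning idea of [12], [13]. Second, the single-slot information is bounded by playing the scale invariance of the path loss against the entropy monotonicity theorem of Artstein, Ball, Barthe and Naor [14]. The matching scheme adapts the cancellation receiver of [8].

## II. SYSTEM MODEL

There are $N$ pairs $(u_i,v_i)$ on a flat square torus of area $N/\lambda$. In every slot, $u_i$ is placed uniformly at random and $v_i$ is placed uniformly on the circle of radius $r$ around it, independently over pairs and slots. As $N\to\infty$, the topology around a node becomes the Poisson cluster process of [3]. We write
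$$\Lambda=\lambda\pi r^2,\qquad \delta=2/\alpha ,$$
and use natural logarithms.

A slot has $m\ge1$ complex channel uses. Node $w$ sends $X_w\in\mathbb C^m$ with $\|X_w\|^2\le mP$, and its channel output is
$$Y_w=\sum_{w'\ne w}d(w,w')^{-\alpha/2}G_{ww'}X_{w'}+Z_w. \tag{1}$$
Here $d$ is the distance and $Z_w\sim\mathcal{CN}(0,I)$. The fading matrix $G_{ww'}$ is diagonal and constant on each of $L$ equal blocks of the slot. Its values are independent over blocks, links and slots, and are copies of a circularly symmetric variable $\xi$ with $\mathbb E|\xi|^2=1$. *Phase fading* means $|\xi|=1$, as in [10]. Gaussian $\xi$ with $L=1$ is the block Rayleigh fading of [3].

The positions and fading in slot $t$ form the state $\Theta(t)$, which is disclosed to all nodes when the slot ends. Node $w$ observes $b_wY_w$, where $b_w\in\{0,1\}$ is its mode. A FD node has $b_w=1$. A HD node chooses $b_w$, subject to $X_w=0$ whenever $b_w=1$.

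Every node has an independent uniform message for its partner. In a *code*, the signal and mode of a node in slot $t$ are arbitrary functions of its message, its earlier observations and $\Theta(1),\dots,\Theta(t-1)$. After $T$ slots, each node decodes from everything it knows.

*Definition:* Let $R_1$ be the rate from each $u_i$ to $v_i$ and $R_2$ the reverse rate, in nats per channel use. The pair $(R_1,R_2)$ is *supportable* if, for arbitrarily large $N$, there are codes with these rates whose error probability vanishes as $T\to\infty$.

The parameters $\lambda,r,\alpha,P,m,L$ are fixed in this definition, and the delay may be arbitrarily large compared with $N$. Supportable rates are the Shannon counterpart of the stable arrival rates in [3].

*Remark 1:* Randomised codes support the same rates, since their randomness can be fixed at its best value. Equation (1) assumes ideal self-interference cancellation. A node can add residual noise to its own observation, so the upper bounds also hold with imperfect cancellation. Carrier sensing and relaying within a slot are not part of the model.

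## III. RATE LIMITS OF A FD NETWORK

*Theorem 1:* For all values of the parameters in Sec. II, every pair supportable by FD nodes satisfies
$$\Lambda R_1\le\frac\alpha2-1,\qquad \Lambda R_2\le\frac\alpha2-1,\qquad \Lambda(R_1+R_2)\le\frac\alpha2-\frac35 .$$

The proof rests on two lemmas. The first uses the leave-one-out entropy power inequality, proved in [14] for scalars and available in every dimension [15]. If $W_0,\dots,W_n$ are independent vectors in $\mathbb C^m$ with densities and finite covariances, then
$$e^{h(\sum_iW_i)/m}\ \ge\ \frac1n\sum_{j=0}^n e^{h(\sum_{i\ne j}W_i)/m}.$$
By the inequality of arithmetic and geometric means,
$$h\Big(\sum_iW_i\Big)\ \ge\ m\ln\frac{n+1}n+\frac1{n+1}\sum_{j=0}^n h\Big(\sum_{i\ne j}W_i\Big). \tag{2}$$

*Lemma 1:* Let $\{\rho_j\}_{j\ge1}$ be a Poisson process on $(1,\infty)$ with intensity $\mu\rho^{\beta-1}$, where $0<\beta<\alpha$. Let $(Q_j,V_j)$, $j\ge0$, be i.i.d., with $V_j\in\mathbb C^m$ of zero mean and finite variance. Let $Z\sim\mathcal{CN}(0,\sigma^2I)$ with $\sigma>0$, and take these three ingredients independent. Put
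$$W=\sum_{j\ge1}\rho_j^{-\alpha/2}V_j+Z,$$
and let $\mathcal K$ consist of all $\rho_j$ and all $Q_j$. Then
$$I(V_0;V_0+W\mid\mathcal K)\le m(\alpha-\beta)/\mu .$$

*Proof:* The series converges in mean square because $\beta<\alpha$, so $\Psi(\mu,\sigma^2)=h(W\mid\mathcal K)$ is finite. It is nondecreasing in $\sigma^2$.

Fix $n$ and define $c>1$ by $c^\beta=(n+1)/n$. Take $n+1$ independent copies of $W$ with parameters $(\mu/n,\sigma^2/n)$. They remain independent given their points and marks $Q_j$. Their sum has parameters $(c^\beta\mu,c^\beta\sigma^2)$, and each leave-one-out sum has parameters $(\mu,\sigma^2)$. Applying (2) conditionally and averaging gives
$$\Psi(c^\beta\mu,c^\beta\sigma^2)\ge\Psi(\mu,\sigma^2)+m\beta\ln c. \tag{3}$$

Write $W=W_{\rm in}+W_{\rm out}$, where $W_{\rm in}$ collects the terms with $\rho_j\le c$. The points beyond $c$, divided by $c$, have intensity $c^\beta\mu\rho^{\beta-1}$. Hence
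$$h(W_{\rm out}\mid\mathcal K)=\Psi(c^\beta\mu,c^\alpha\sigma^2)-m\alpha\ln c .$$
Since $c^\alpha\ge c^\beta$, inequality (3) yields
$$I(W_{\rm in};W\mid\mathcal K)=h(W\mid\mathcal K)-h(W_{\rm out}\mid\mathcal K)\le m(\alpha-\beta)\ln c. \tag{4}$$

Let $\iota(\rho)=I(V_0;\rho^{-\alpha/2}V_0+W\mid\mathcal K)$. As $n\to\infty$, the interval $(1,c]$ holds exactly one point with probability $(1+o(1))\mu\ln c$. If this point is at $\rho$, it contributes at least $\iota(\rho)$ to the left side of (4), because it is disturbed only by $W_{\rm out}$. Therefore
$$(1+o(1))\,\mu\inf_{1<\rho\le c}\iota(\rho)\le m(\alpha-\beta).$$
Lower semicontinuity of mutual information and Fatou's lemma give $\liminf_{\rho\downarrow1}\iota(\rho)\ge\iota(1)$. ∎

Lemma 1 needs independent interferers, whereas a network code can correlate all signals. We now remove this correlation.

A *symbol* is a signal together with a mode. A *signalling law* $\nu$ is a finitely supported law of a triple $(J,A,B)$, where $J$ is a label and $A,B$ are symbols, possibly dependent.

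In the associated *single-slot network*, the $u$-nodes form a Poisson process of intensity $\lambda$ on the plane, with partners and fading as in Sec. II. Each pair independently draws a triple from $\nu$, and its $u$- and $v$-nodes use $A$ and $B$. We add a tagged pair, indexed by $0$, whose $v$-node is at the origin. This node has mode $b$ and output $Y$ as in (1), but with noise variance $1/2$. With $\mathcal K$ denoting all positions, fading and labels, put
$$I_1(\nu)=I(A_0;bY\mid B_0,\mathcal K).$$
Define $I_2(\nu)$ in the same way for the reverse direction.

*Lemma 2:* If $(R_1,R_2)$ is supportable, then for every $\varepsilon>0$ there is a random signalling law $\nu$ such that
$$mR_i\le\mathbb E\,I_i(\nu)+7\varepsilon,\qquad i=1,2.$$
For HD codes, the symbols of $\nu$ obey the HD constraint. If all modes are scheduled in advance, they are functions of the label.

*Proof:* We treat direction 1. Every choice below serves direction 2 as well.

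*Step 1: information through other pairs.* Renumber the pairs by a uniform random permutation, and choose the slot $t$ uniformly. We call the original index of a pair its identity. Let $\mathcal F_0$ consist of the permutation, $t$ and the states before $t$. Let $S_k$ consist of the two messages of pair $k$ and its channel outputs (1) before $t$. Put $\mathcal F_k=(\mathcal F_0,S_1,\dots,S_k)$. The current symbols of pair $k$ are functions of $(\mathcal F_0,S_k)$. The current state $\Theta$, written in the new numbering, is independent of $\mathcal F_N$.

Let $\mathcal G_k$ be $\mathcal F_{k-1}$ together with the message and earlier observations of $v_k$, so that $\mathcal F_{k-1}\subset\mathcal G_k\subset\mathcal F_k$. Write $Y_{<k}$ for the current outputs of pairs $1,\dots,k-1$, and $bY$ for the current observation of $v_k$.

Give $v_k$ the messages and outputs of the first $k-1$ pairs. For $T$ large, Fano's inequality and the chain rule over slots give
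$$
\begin{aligned}
mR_1-\varepsilon&\le I(S_k;Y_{<k},bY\mid\mathcal G_k,\Theta)\\
&\le a_k+I(S_k;bY\mid\mathcal G_k,\Theta,Y_{<k}),
\end{aligned} \tag{5}
$$
where $a_k=I(S_k;Y_{<k}\mid\mathcal F_{k-1},\Theta)$.

Let $e_k=h(Y_{<k+1}\mid\mathcal F_k,\Theta)/k$. The first $k$ pairs are in uniformly random order, so Han's inequality gives $h(Y_{<k}\mid\mathcal F_k,\Theta)\ge(k-1)e_k$. Thus $a_k\le(k-1)(e_{k-1}-e_k)$.

The fading has zero mean and is independent across links and of the signals. Given the positions, mean received powers therefore add, even for correlated signals. The Gaussian entropy bound and $\ln(1+\sum x_j)\le\sum\ln(1+x_j)$ show that $0\le e_k-2m\ln(\pi e)\le c_0$, where
$$c_0=2m\Big[\ln(1+Pr^{-\alpha})+2\lambda\int_{\mathbb R^2}\ln(1+P|z|^{-\alpha})\,dz\Big]<\infty .$$
Consequently, for every $N$ and every code,
$$\sum_{k=2}^N\frac{a_k}{k-1}\le c_0. \tag{6}$$

*Step 2: truncation.* Quantise each signal to a finite set of admissible signals, with squared error at most $m\epsilon_0$ and with $0$ mapped to $0$. Keep the mode. Let $\mathcal A$ be the resulting alphabet, and let $\hat X_j=(A_j,B_j)$ be the quantised symbols of pair $j$.

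Let $\mathcal N$ be the set of pairs $j\ne k$ whose $u$-node is within distance $D>r$ of $v_k$, and put $\Xi=(\hat X_j)_{j\in\mathcal N}$. Split the noise of $v_k$ into independent halves $Z'$ and $Z''$. Let $\hat Y$ be $Z'$ plus the received quantised signals of $u_k$ and of the pairs in $\mathcal N$. Then $Y=\hat Y+E+Z''$, where $E$ consists of quantisation errors and distant signals.

Revealing $\hat Y$ and $E+Z''$ separately shows that replacing $Y$ by $\hat Y$ in the last term of (5) costs at most $h(E+Z''\mid\text{positions})-h(Z'')$. This is bounded by
$$m\Big[\ln(1+2\epsilon_0r^{-\alpha})+2\lambda\!\int\!\ln(1+2\epsilon_0|z|^{-\alpha})\,dz+4\lambda P\!\int_{|z|>D-r}\!|z|^{-\alpha}dz\Big]. \tag{7}$$
Fix $\epsilon_0$ and $D$ so that (7) is at most $\varepsilon$.

Put $\mathcal D=(\mathcal F_{k-1},\Theta)$. Given $\mathcal D$ and $\hat X_k$, the variable $b\hat Y$ is a function of $\Xi$ and independent noise. Hence
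$$
\begin{aligned}
I(S_k;b\hat Y\mid\mathcal G_k,\Theta,Y_{<k})&\le I(S_k,Y_{<k};b\hat Y\mid B_k,\mathcal D)\\
&\le I(A_k;b\hat Y\mid B_k,\mathcal D)+I(S_k,Y_{<k};\Xi\mid\mathcal D).
\end{aligned} \tag{8}
$$

*Step 3: decoupling.* Let $\mathcal N'$ be the set of pairs whose $u$-node is within distance $D'$ of some node of pairs $1,\dots,k-1$. Given $\mathcal D$, $S_k$ and $S_{\mathcal N'}$, only distant signals and noise are unknown in $Y_{<k}$. For a suitable $D'=D'(k)$, therefore,
$$I(Y_{<k};\Xi\mid\mathcal D,S_k,S_{\mathcal N'})\le4km\lambda P\int_{|z|>D'-r}|z|^{-\alpha}dz\le\varepsilon .$$
Write $H_{\mathcal D}$ for the entropy of a conditional law given $\mathcal D$, and define
$$\Delta=\mathbb E\sum_{j\in\mathcal N}H_{\mathcal D}(\hat X_j)-H(\Xi\mid\mathcal D,S_k,S_{\mathcal N'}).$$
The last term of (8) is at most $\Delta+\varepsilon$. Moreover, $\Delta$ bounds the mean relative entropy between the conditional law of $(\hat X_j)_{j\in\mathcal N\cup\{k\}}$ given $\mathcal D$ and the product of its marginals.

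By the random numbering, for a fixed set $U$ and $j\notin U$ the entropy $H(\hat X_j\mid\mathcal F_0,S_U)$ depends only on $|U|$. Call it $\eta(|U|)$. The function $\eta$ is nonincreasing, with values in $[0,2\ln|\mathcal A|]$.

Let $\mathcal E$ be the event that $|\mathcal N|+|\mathcal N'|\le n$ and that $\mathcal N$ is disjoint from $\{1,\dots,k\}\cup\mathcal N'$. These sets depend only on $\Theta$, which is independent of $\mathcal F_N$. Conditioning on $\Theta$ and applying the chain rule to $\Xi$ gives
$$\Delta\le\lambda\pi D^2\big[\eta(k-1)-\eta(k+n)\big]+2\ln|\mathcal A|\;\mathbb E\big[|\mathcal N|\mathbf 1_{\mathcal E^c}\big]. \tag{9}$$
For fixed $k$, both set sizes have second moments bounded in $N$, and disjointness fails with probability $O(1/N)$. Given $\varepsilon'>0$, we can thus choose a nondecreasing function $n=n(k)$ that makes the last term of (9) at most $\varepsilon'$ for large $N$.

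*Step 4: choice of $k$.* Put $K_0=1$. Given $K_s$, choose $K_s'$ with
$$\sum_{K_s<k\le K_s'}\frac1{k-1}\ge\frac{c_0}\varepsilon,$$
and put $K_{s+1}=K_s'+n(K_s')$. Among the first $\lceil2\lambda\pi D^2\ln|\mathcal A|/\varepsilon'\rceil+1$ values of $s$, one satisfies
$$\lambda\pi D^2[\eta(K_s)-\eta(K_{s+1})]\le\varepsilon'.$$
By (6), some $k\in(K_s,K_s']$ has $a_k\le\varepsilon$. This $k$ is bounded independently of $N$ and of the code. For large $N$, it also has $\Delta\le2\varepsilon'$.

Let $\omega$ consist of $t$, the earlier states in their original numbering, and the identities and variables $S_j$ of pairs $1,\dots,k-1$. Given $\omega$, draw $J$ uniformly from the remaining identities, and draw the quantised symbols of that pair from their conditional law. This defines $\nu$, which has the stated HD properties.

Compare the variables relevant to $I(A_k;b\hat Y\mid B_k,\mathcal D)$ with those of the single-slot network for $\nu$, truncated at radius $D$. Making the symbols of different pairs conditionally independent costs at most $\sqrt{\varepsilon'}$ in total variation, by Pinsker's inequality. Sampling identities with replacement and replacing the binomial positions by Poisson ones costs $o(1)$ as $N\to\infty$.

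The conditional entropy of an $\mathcal A$-valued variable is uniformly continuous in total variation, whatever the side information. Indeed, couple the two laws and condition on whether they agree. A distance $\tau$ then changes the entropy by at most $\tau\ln|\mathcal A|$ plus the binary entropy of $\tau$. Choose $\varepsilon'\le\varepsilon/2$ so small that, for large $N$, the two mutual informations differ by at most $\varepsilon$.

Finally, restoring the distant Poisson interferers lowers the information by at most the last term of (7). Hence
$$I(A_k;b\hat Y\mid B_k,\mathcal D)\le\mathbb E\,I_1(\nu)+2\varepsilon .$$
Combining this with (5), (7) and (8) proves the lemma. ∎

*Proof of Theorem 1:* By Lemma 2, it suffices to bound $I_1(\nu)$ and $I_2(\nu)$ for each $\nu$. Disclosing symbols of interferers to the tagged receiver can only increase these quantities. We disclose enough that each pair has at most one *hidden* node. Such a node contributes its faded signal $V$. Its mark $Q$ consists of the label, its end of the pair, its fading and its partner's symbol. Distances from the receiver are written as $\rho r$, and the output is multiplied by $r^{\alpha/2}$.

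For direction 1, hide only the $u$-nodes with $\rho>1$. Their marks have the same law as that of the tagged transmitter. Lemma 1 with $\beta=2$ and $\mu=2\Lambda$ gives $\Lambda I_1\le m(\alpha/2-1)$. Direction 2 is symmetric.

For the sum, call a node *eligible* if $\rho>1$ and its partner's normalised distance is not in $(1,\rho)$. Almost surely, each pair has at most one eligible node. By the law of cosines, a node at distance $\rho r$ is eligible with probability
$$p(\rho)=1-\frac1\pi\Big[\arccos\frac1{2\rho}-\arccos\min\Big\{1,\frac\rho2\Big\}\Big].$$

We claim that $p(\rho)\ge\rho^{-4/5}$. On $[1,2]$, concavity gives $\arccos(\rho/2)\ge\pi(2-\rho)/3$. On the same interval, $\arccos(1/(2\rho))$ is at most both $\pi/3+(\rho-1)/\sqrt3$ and $0.42\pi$. Thus
$$p(\rho)\ge1-0.52(\rho-1)\ \text{ on }[1,\tfrac32],\qquad p(\rho)\ge0.58+\tfrac{2-\rho}3\ \text{ on }[\tfrac32,2].$$
These lines dominate the convex function $\rho^{-4/5}$, whose values at $1,\frac32,2$ are at most $1$, $0.723$ and $0.575$. For $\rho\ge2$ we have $p(\rho)\ge\frac12+\frac1{2\pi\rho}$. This bound, multiplied by $\rho^{4/5}$, is increasing and exceeds $1$ at $\rho=2$. The claim follows.

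Hide each eligible node independently with probability $\rho^{-4/5}/p(\rho)$. Each pair yields at most one point, so the hidden distances form a Poisson process of intensity $4\Lambda\rho^{1/5}$. By symmetry, a hidden node is equally likely to be either end of its pair, independently of its distance. Lemma 1 with $\beta=6/5$ and $\mu=4\Lambda$ now gives
$$\frac{I_1+I_2}2\le\frac{m(\alpha-6/5)}{4\Lambda}. \qquad ∎$$

## IV. THE HALF-DUPLEX COUNTERPART

The HD reference in [3] alternates between the two ends of each pair. We allow any schedule, including one that depends on messages and observations.

*Theorem 2:* Every pair supportable by HD nodes satisfies
$$R_1+R_2\le\frac{\alpha/2-1}{\Lambda}+\frac{2\ln2}m .$$
The last term can be dropped if the modes are scheduled in advance.

*Proof:* Take a law $\nu$ from Lemma 2. Telling the tagged receiver its partner's mode costs at most $\ln2$ in each direction, and nothing if the label determines the modes. Given both modes, information flows only when exactly one end transmits.

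For each pair, let $V$ be the faded signal of its sole transmitter if there is one. Otherwise put $V=0$ and attach it to the $u$-node. Let $Q$ consist of the label, both modes and the fading. Disclose the modes of all interferers, the signals of pairs with two transmitters, and all interfering signals sent from within distance $r$.

By the displacement theorem, the nodes carrying $V$ form a Poisson process of intensity $\lambda$ with i.i.d. marks $(Q,V)$. The two conditional informations add up to at most the information in Lemma 1 with $\beta=2$ and $\mu=2\Lambda$. Thus $I_1+I_2\le m(\alpha/2-1)/\Lambda+2\ln2$. ∎

For achievability, let $\zeta$ be the average of $L$ independent copies of $|\xi|^2$, and define
$$\kappa=\sup_{s>0}\frac{s^\delta\,\mathbb E\min\{1,\zeta/s\}}{\mathbb E\zeta^\delta}\le1 .$$

*Theorem 3:* Fix $r,\alpha,P$, the fading and $\varepsilon_1>0$. For all large $\lambda$, and then all large multiples $m$ of $L$, HD nodes with a schedule fixed in advance support every pair with
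$$\Lambda(R_1+R_2)\le\kappa(\alpha/2-1)-\varepsilon_1 .$$

*Proof:* By time sharing, it suffices to let all $u$-nodes transmit and all $v$-nodes listen. Fix $s>0$ and a small $\varepsilon>0$, and put
$$g_*=sr^{-\alpha},\qquad R_0=\frac{(\alpha/2-1)s^\delta}{\Lambda\,\mathbb E\zeta^\delta}.$$
At a given receiver, let $g_{j\ell}$ be the power gain of transmitter $j$ in block $\ell$, including path loss. Let $g_j$ be its average over the blocks. The partner has index $0$. Define
$$F(g)=\frac1P+\max_\ell\sum_jg_{j\ell}\mathbf 1\{g_j\le g\}.$$

We first show that for large $\lambda$, uniformly in $N$ and in the partner's gains, with probability at least $1-\varepsilon$,
$$F(g)\le(1+\varepsilon)g/R_0\quad\text{for all }g\ge g_*. \tag{10}$$
The interferers' part of each sum has mean at most
$$\frac{\lambda\pi\,\mathbb E\zeta^\delta}{\alpha/2-1}\,g^{1-\delta}=\frac g{R_0}\Big(\frac{g_*}g\Big)^\delta,$$
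and variance at most $Lg$ times this value. Noise and partner add at most $1/P+Lg$, while $1/R_0$ is proportional to $\lambda$. Chebyshev's inequality on a fine finite grid and the monotonicity of $F$ give (10) on any fixed interval $[g_*,g^*]$, with probability tending to one. For $g>g^*$, the interferers contribute at most $Lg\sum_{j\ne0}\min\{1,g_j/g^*\}$. This sum has mean $O(\lambda(g^*)^{-\delta})$, so Markov's inequality completes the proof of (10) when $g^*$ is large.

In each slot, give every transmitter an independent random codebook of rate $R=(1-5\varepsilon)R_0$, known to all nodes. Its entries have modulus $\sqrt P$ and independent uniform phases. The receiver decodes and subtracts the transmitters with $g_j\ge g_*$, from strongest to weakest.

Consider one stage, with the earlier subtractions correct. Suppose the residual output $Y$ has mean power at most $\Pi$ in each block. A candidate word, multiplied by its channel gains, is a vector $x$ with $\|x\|^2=mS$, where $S=Pg_j$. Accept it if $\operatorname{Re}\langle x,Y\rangle\ge(1-\varepsilon)mS$.

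The entries of $Y$ are independent given the gains, with fourth moments at most $2\Pi^2$. By Chebyshev's inequality, with probability tending to one as $m\to\infty$, the true word is accepted and each block of $Y$ has empirical power at most $(1+\varepsilon)\Pi$. For a uniform phase $\phi$, we have $\mathbb E\exp\operatorname{Re}(ae^{\mathrm i\phi})\le e^{|a|^2/4}$. A wrong word is then accepted with probability at most
$$\exp\Big(-\frac{(1-\varepsilon)^2\,mS}{(1+\varepsilon)\Pi}\Big).$$
By (10), we can take $S/\Pi\ge R_0/(1+\varepsilon)$, so a union bound shows that the stage succeeds. These estimates are uniform in $N$, and the mean number of stages is bounded in $N$. Hence, on the event (10), all stages succeed with probability tending to one.

If $g_0\ge g_*$, the partner's word has been decoded. Otherwise the residual power is at most $PF(g_*)$. The same test then finds the partner's word within any prescribed sub-codebook of rate $Rg_0/g_*$ that contains it. Partition the codebook into such sets. The information about the word is at least its information conditional on the set. Fano's inequality therefore bounds the information per slot from below by
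$$m\big[(1-\varepsilon)R\;\mathbb E\min\{1,\zeta/s\}-o(1)\big].$$

Independent random outer codes across slots achieve this rate for all $N$ pairs, after which the codebooks can be fixed. It remains to choose $s$ nearly optimal and $\varepsilon$ small. ∎

*Corollary 1:* Assume phase fading, and let first $m$ and then $\lambda$ tend to infinity.

1. The supportable HD region, scaled by $\Lambda$, converges to the triangle $\{x_1,x_2\ge0:\ x_1+x_2\le\alpha/2-1\}$.
2. For one-way traffic, the ratio of the best FD and HD rates tends to one.
3. For two-way traffic, every limit point of the ratio of the best sum rates is at most $\min\{2,\ (\alpha-6/5)/(\alpha-2)\}$.

The same holds under Rayleigh fading if $L\to\infty$ is taken last.

*Proof:* Phase fading has $\zeta=1$ and $\kappa=1$. For Rayleigh fading, take $s=1$ and use $\mathbb E\zeta^\delta\le1$. This gives
$$\kappa\ge1-\tfrac12\mathbb E|\zeta-1|\ge1-\frac1{2\sqrt L}.$$
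The statements now follow from Theorems 1–3, since a FD node can run a HD code. ∎

## V. DISCUSSION OF THE RESULTS

The quantity $\Lambda(R_1+R_2)$ is the throughput in an area $\pi r^2$. The table lists its limits in nats per channel use, in the regime of Corollary 1.

| $\alpha$ | HD capacity | FD upper bound | FD gain at most |
|---|---|---|---|
| 3 | 0.5 | 0.9 | 1.80 |
| 4 | 1.0 | 1.4 | 1.40 |
| 5 | 1.5 | 1.9 | 1.27 |
| 6 | 2.0 | 2.4 | 1.20 |

The saturation found in [3] is thus a property of the network. By Theorem 1, no transmit power, codebook or relaying strategy makes the throughput per unit area grow without bound.

The level at which Aloha saturates is far from the best possible. Take the parameters of [3]: $\alpha=4$, block Rayleigh fading and an SIR threshold of $2$, with a packet counted as $\ln3$ nats per channel use. Dense Aloha then delivers $\sqrt2\ln3/(e\pi)\approx0.18$ nats in an area $\pi r^2$. For the same channel, Theorem 3 gives
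$$\kappa=\frac2{\sqrt\pi}\max_{s>0}\frac{1-e^{-s}}{\sqrt s}\approx0.72$$
nats with HD radios. Theorem 2 excludes more than $1$ nat for long slots. Decoding the interference and coding across slots thus give a factor of about four, and no HD scheme can add more than a further factor of $1.39$.

The converse uses the assumption that signals are chosen before the current topology is known. This is what makes the interferers a random sample in (9), and it excludes the nearest-neighbour relaying of [9]. The bounds also concern $N\to\infty$ at fixed power and slot length, and the proof gives no useful rate of convergence.

Two constants remain undetermined. For Rayleigh fading with $L=1$, the dense HD limit is known only within the factor $\kappa$. For two-way FD traffic in the regime of Corollary 1, the limit lies between $\alpha/2-1$ and $\alpha/2-3/5$. The gap of $2/5$ arises because the proof discloses one signal of every interfering pair, and we do not know whether a code can recover any of it.
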